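# An Order-Optimal Differentially Private Energy Trading Mechanism for Every Coalition Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, the price of pure $\varepsilon$-differential privacy in the quadratic peer-to-peer (P2P) trading game of Cao and Chen. The market has $I$ prosumers with public costs and private demands, and it must clear exactly. The adversary hears all public messages and passively controls any $t$ prosumers. We give an unbiased mechanism that needs no trusted party, only one data-independent round of private pairwise messages. We also prove a lower bound for all mechanisms. Under a mild condition on the costs, the two bounds agree within universal constants for all $I$, $t$ and $\varepsilon$. For costs in a fixed interval and unit adjacency, the optimal mean squared bid error has order $\frac{t}{I-t}(e^{\varepsilon/3}-1)^{-2}$. The algorithm of Cao and Chen, whose privacy notion is the case $t=I-1$, has error of order $I/\varepsilon^2$. For fixed $\varepsilon$ and a large enough bounded demand range, the total excess cost over the social optimum can be made to vanish exactly when $t/I\to0$.

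## I. Introduction

### A. Background

The bids in a P2P energy market reveal the demands of the prosumers who submit them. Cao and Chen [1] made this risk explicit for the intercept bidding game of [2]. As a remedy, they let every prosumer perturb its private coefficient once with Laplace noise. Their main theorems state that the resulting iteration is $\varepsilon$-differentially private, converges in expectation to the Nash equilibrium, and has bounded mean squared error.

This design protects a prosumer even if all the others collude, and its total error grows linearly with the size of the market. It therefore moves away from the social optimum as the community grows. We ask how much of this loss is necessary when at most $t$ prosumers collude.

Exact balance makes the question delicate. When one prosumer buys more, the others must sell more, so their own trades leak information even if every computation is secure.

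### B. Related Work

Private Nash equilibrium seeking has mostly been studied by perturbing the transmitted messages [3], [4]; see [5] for a recent scheme. In allocation problems, joint differential privacy [6], [7] protects an agent against all the others together. Kannan et al. [8] introduced marginal differential privacy, which protects against one agent at a time. Among their open problems they proposed the intermediate notion of coalition privacy, which we adopt here for both trades and messages.

Several of our tools come from private summation:

- Splitting Laplace noise into gamma shares is a standard method [9], [10].
- Pairwise cancelling masks are used in [11], [12], and zero-sum noise messages in [13].
- Pathegama et al. [14] showed that wide zero-sum noise permits central accuracy for a sum under pure privacy.
- For large $\varepsilon$, the optimal variance of additive noise has order $e^{-2\varepsilon/3}$ and is attained by staircase noise [15]. Harrison and Manurangsi [16] reached this order with infinitely divisible noise. Our noise shares are their multi-scale construction.

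These methods make the *price* accurate, but they leave each noise share in the *trade* of the prosumer who drew it. Table I shows the consequence. Its two middle rows are our evaluation of the cited tools in this market. We know of no earlier bound that attains the last row.

**Table I.** Order of the loss (4) for costs in a fixed interval and unit adjacency, where $V(\varepsilon)=(e^{\varepsilon/3}-1)^{-2}$.

| Method | Coalition size | Private channels | Loss |
|---|---|---|---|
| Local Laplace noise [1] | $I-1$ | no | $I/\varepsilon^2$ |
| Local staircase noise [15] | $I-1$ | no | $I\,V(\varepsilon)$ |
| Masked sum of noise shares [9], [10], [16] | $t$ | yes | $\frac{I}{I-t}V(\varepsilon)$ |
| This paper, with a matching lower bound | $t$ | if $t<I-1$ | $\frac{t}{I-t}V(\varepsilon)$ |

### C. Contribution and Organization

The contributions are two-fold.

1. *A mechanism with randomized transfers.* Selected prosumers pass their noise on to others through Poisson-distributed bilateral trades. We prove pure privacy against passive coalitions of size $t$, exact balance, unbiasedness and an error bound (Theorems 1 and 2). For small $t$ and comparable costs, this gains a factor of order $I/t$ over masked summation and at least $I^2/t$ over [1].
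2. *Optimality market by market.* We bound the loss of every exactly balanced mechanism from below, including biased ones and those with a trusted curator (Theorem 3). Under Assumption A1 below, the two bounds match within universal constants for each cost vector. The optimal loss is given by a ratio of two elementary symmetric polynomials.

We also compute the exact error of the algorithm in [1], since the variance bound stated there needs a correction.

Section II describes the game and the adversary. Section III presents the mechanism and its properties. Section IV evaluates the bounds, and Section V concludes. The proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean norm and $w(S)=\sum_{j\in S}w_j$. The polynomial $e_\nu=\sum_{|S|=\nu}\prod_{j\in S}w_j$ is elementary symmetric, with $e_0=1$. $\mathrm{Lap}(B)$ has density $e^{-|y|/B}/(2B)$. $\mathrm{Gamma}(u)$ has shape $u$ and scale 1. $\mathrm{NB}(u,\rho)$ has mass $\frac{\Gamma(y+u)}{y!\,\Gamma(u)}(1-\rho)^u\rho^y$ at $y=0,1,\dots$, mean $u\rho/(1-\rho)$ and variance $u\rho/(1-\rho)^2$.

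## II. Peer-to-peer Energy Trading Game

### A. Mathematical Model

Let $\mathcal I=\{1,\dots,I\}$ with $I\ge2$. Prosumer $i$ has a private demand $d_i\ge0$ and a public cost coefficient $c_i>0$. It buys $q_i$ at price $\lambda$, produces the remainder, and bears the cost $c_i(d_i-q_i)^2+\lambda q_i$. For a market sensitivity $a>0$, the bids $b$ determine the price and the trades through

$$q_i=b_i-a\lambda,\qquad \sum_i q_i=0. \tag{1}$$

Each cost is strictly convex in the prosumer's own bid. With $\kappa=1/(a(I-1))$, the first-order conditions read

$$2c_i(d_i-q_i)=\lambda+\kappa q_i. \tag{2}$$

Put $w_i=1/(2c_i+\kappa)$, $\theta_i=2c_iw_i\in(0,1)$, $x_i=\theta_id_i$ and $W=\sum_iw_i$. The unique Nash equilibrium is

$$\lambda^*=\frac1W\sum_jx_j,\qquad q_i^*=x_i-w_i\lambda^*,\qquad b_i^*=q_i^*+a\lambda^*. \tag{3}$$

We index the prosumers so that $w_1\ge\dots\ge w_I$, and write $T_k=\sum_{j>k}w_j$, $\underline\theta=\min_i\theta_i$ and $\overline\theta=\max_i\theta_i$.

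The social cost is $J(q)=\sum_ic_i(d_i-q_i)^2$. By (2), $q^*$ minimizes $J(q)+\frac\kappa2\|q\|^2$ over balanced trades. The excess of this function at a balanced $q$ is our *loss*,

$$L=\sum_i\frac{(q_i-q_i^*)^2}{2w_i}. \tag{4}$$

Corollary 2 translates this loss into bid error and social cost.

### B. Existing Nash Equilibrium Seeking Algorithm

In [1], the equilibrium conditions are written as $f_i^\top b=\beta_i$, where $\beta_i=A_id_i$ and $A_i=ac_iI/(ac_i(I-1)+1)$. Each prosumer draws $\gamma_i\sim\mathrm{Lap}(\sigma_\gamma)$ once. It then updates an estimate $y_i$ of $b^*$ using its neighbours $j\sim i$:

$$y_i\leftarrow y_i-\omega\sum_{j\sim i}(y_i-y_j)-\alpha f_i\,(f_i^\top y_i-\beta_i-\gamma_i). \tag{5}$$

Theorem 1 of [1] gives $\varepsilon$-privacy for demand changes of size $\mu$ when $\sigma_\gamma\ge\mu\max_iA_i/\varepsilon$.

**Proposition 1.** *Let the communication graph be undirected and connected, with $0<\omega\le1/(1+\text{maximum degree})$. For all sufficiently small $\alpha>0$, every $y_i$ converges linearly to the equilibrium bids for the demands $d_j+\gamma_j/A_j$. For $\sigma_\gamma$ as above, the loss of these bids satisfies*

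$$\mathbb E L=\sum_i\frac{\theta_i^2\sigma_\gamma^2}{A_i^2}\Big(\frac1{w_i}-\frac1W\Big)\ \ge\ \frac{\underline\theta^2\mu^2}{\varepsilon^2}\cdot\frac{I-1}{w_1}. \tag{6}$$

The proof is in Appendix A. The limiting error does not depend on $\alpha$. The variance bound in Theorem 2 of [1] tends to zero with $\alpha$, so it cannot hold as stated. The statements of [1] on privacy and on convergence in expectation for small $\alpha$ are unaffected. We use (6) as the benchmark.

### C. Adversarial Model

A *mechanism* is a randomized procedure that maps $d$ to a price and to trades with $\sum_iq_i=0$ almost surely. Its bids are $b_i=q_i+a\lambda$.

All prosumers follow the protocol. The *view* of a coalition $C\subset\mathcal I$ consists of the price and all public messages, together with the demands, random draws, private messages and trades of its members. It does not include the net trades or meter readings of outsiders.

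**Definition 1 ($(\varepsilon,t)$-privacy).** Fix $\varepsilon,\mu>0$ and $1\le t\le I-1$. A mechanism is $(\varepsilon,t)$-private if

$$\mathbb P_d[\text{view of }C\in E]\le e^\varepsilon\,\mathbb P_{d'}[\text{view of }C\in E]$$

for all $|C|\le t$, all events $E$, and all $d,d'$ that differ only in one coordinate $i\notin C$, by at most $\mu$.

For $t=I-1$, balance lets the coalition compute the remaining trade, and hence all bids. Definition 1 then implies that $d\mapsto b$ is $\varepsilon$-differentially private, which is the requirement of [1]. Conversely, that requirement makes the trades of every coalition private. This is all that our lower bound uses.

## III. Privacy-preserving Nash Equilibrium Seeking

### A. Algorithm Design

By (3), adding a multiple of $w$ to $x$ changes the price and leaves all trades unchanged. Noise is therefore harmless if it is spread in proportion to $w$. An exactly proportional split fails, because each prosumer could read the total noise from its own part. We make the split proportional only in expectation, with just enough randomness to hide the total from $t$ observers.

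Choose integers $0\le\ell\le k$ with $t<k\le I$, where $\ell=k$ is required if $k=I$. Set $m=k-t$ and $n=k-\ell$. Prosumers $1,\dots,\ell$ are *keepers*, prosumers $\ell+1,\dots,k$ are *dealers*, and the rest are *receivers*.

The noise parameters are $s,B>0$, an integer $R\ge1$ and, if $R>1$, a number $\rho\in(0,1)$. Let $s_0=s$ and $s_r=rs$ for $1\le r<R$.

**Algorithm 1: Private trading with randomized transfers**

*Private phase (independent of the demands).*

1. Each $j\le k$ draws independent shares $G^\pm_{j0}\sim\mathrm{Gamma}(1/m)$ and $G^\pm_{jr}\sim\mathrm{NB}(1/m,\rho)$ for $1\le r<R$. It sets $\gamma_j=\sum_rs_r(G^+_{jr}-G^-_{jr})$. Receivers set $\gamma_j=0$.
2. For each dealer $j$, receiver $l$, index $r$ and sign, the dealer draws a conditionally independent count $N^\pm_{jlr}\sim\mathrm{Poisson}(G^\pm_{jr}/n)$. It sends $l$ the transfer
$$z_{jl}=\frac{nw_l}{T_k}\sum_rs_r\big(N^+_{jlr}-N^-_{jlr}\big).$$
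All other $z_{jl}$ are zero.
3. Each pair $j<l$ shares an independent mask $M_{jl}=-M_{lj}\sim\mathrm{Lap}(B)$.

*Public phase.*

4. Each $j$ announces $\tilde x_j=x_j+\gamma_j+\sum_{l\ne j}M_{jl}$. The price is $\lambda=\sum_j\tilde x_j/W$.

*Output.*

5. The net trade of $j$ is
$$q_j=(\tilde x_j-w_j\lambda)+\sum_{l\ne j}\big(z_{lj}-z_{jl}-M_{jl}\big).$$

The first term in Step 5 is a public trade. The other terms are bilateral contracts, which the two parties can settle at price $\lambda$. Thus settlement needs no trusted party either. Each prosumer learns the price and its own bid, but not the whole bid vector.

On any connected graph, Step 4 can be carried out by running (5) without noise on the demands $\tilde x_j/\theta_j$. This is post-processing of $\tilde x$.

For the private phase, a $(t+1)$-vertex-connected graph of private links suffices, by the standard method of [17]. Encode each message in $[0,1)$, split it into $t+1$ uniform additive shares modulo 1, and send them along disjoint paths.

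### B. Proof of Properties

We begin with privacy. Let $\Delta=\overline\theta\mu$. Let $\chi=1$ if there are dealers and $\chi=0$ otherwise.

**Theorem 1.** *Algorithm 1 is $(\varepsilon,t)$-private in each of the following cases:*

*(a) $R=1$ and $\Delta/B+(1+\chi)\Delta/s\le\varepsilon$;*

*(b) $R>1$, $s=\Delta/R$ and $\Delta/B+1+2\chi+\ln(1/\rho)\le\varepsilon$.*

*If $t=I-1$, the masks and the term $\Delta/B$ can be dropped, and no private channel is needed.*

The proof is in Appendix B. To state the accuracy, define

$$V(\varepsilon)=\frac1{(e^{\varepsilon/3}-1)^2},\qquad \Lambda_t=\frac{e_t}{e_{t+1}},\qquad \sigma^2=2s^2+\frac{2\rho}{(1-\rho)^2}\sum_{r=1}^{R-1}s_r^2 .$$

The function $V$ behaves like $9/\varepsilon^2$ for small $\varepsilon$ and like $e^{-2\varepsilon/3}$ for large $\varepsilon$.

**Theorem 2.** *For every $d$, Algorithm 1 clears the market exactly and satisfies $\mathbb E b=b^*$. Moreover,*

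$$\mathbb E(\lambda-\lambda^*)^2=\frac{k\sigma^2}{mW^2},\qquad \mathbb EL\le\frac{\sigma^2}{2m}\Big[\sum_{j\le\ell}\frac1{w_j}+\frac{n(2n+1)}{T_k}\Big], \tag{7}$$

*where the last term is zero if $n=0$. For every market and all $\varepsilon$ and $t$, an explicit choice of parameters makes the algorithm $(\varepsilon,t)$-private with $\sigma^2\le40\Delta^2V(\varepsilon)$ and*

$$\mathbb EL\le1440\,\overline\theta^2\mu^2\,V(\varepsilon)\,\Lambda_t. \tag{8}$$

Appendix C gives the proof and the parameters. The next theorem, proved in Appendix D, bounds what any mechanism can achieve.

**Theorem 3.** *For every market and every $(\varepsilon,t)$-private mechanism, there is a demand vector $d\in[0,(1+3/\varepsilon)\mu]^I$ at which*

$$\mathbb EL\ge\frac1{2200}\,\underline\theta^2\mu^2\,V(\varepsilon)\,\Lambda_t. \tag{9}$$

*This holds even with a trusted curator, and even if the view of a coalition contains only its own trades.*

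Apart from constants, (8) and (9) differ only by $(\overline\theta/\underline\theta)^2$. This factor is 1 for equal costs, and at most 4 under the following assumption.

*A1:* $2ac_i(I-1)\ge1$ for all $i$. Equivalently, $\underline\theta\ge1/2$.

A1 places no bound on the ratio between costs. In the six-prosumer example of [1] with $a=100$, its left side is at least 15.

**Corollary 1.** *Under A1, the minimax loss over $(\varepsilon,t)$-private mechanisms satisfies*

$$\frac{1}{8800}\ \le\ \frac{\inf\sup_d\mathbb EL}{\mu^2V(\varepsilon)\,e_t/e_{t+1}}\ \le\ 1440$$

*for all $I$, $t$, $\varepsilon$, $\mu$, $a$ and $c$.*

**Corollary 2.** *Let all $c_i$ lie in $[\underline c,\overline c]\subset(0,\infty)$, and let the demands range over $[0,\overline d]^I$ with $\overline d\ge(1+3/\varepsilon)\mu$. Implied constants below depend only on $a$, $\underline c$ and $\overline c$.*

*(a) The minimax values of $\mathbb EL$ and of $\mathbb E\|b-b^*\|^2$ both have order $\mu^2V(\varepsilon)\,t/(I-t)$. Algorithm 1 attains both orders.*

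*(b) Let $q^o$ minimize $J$ over balanced trades. Algorithm 1 satisfies*
$$\mathbb EJ(q)-J(q^o)=O\Big(\mu^2V(\varepsilon)\frac{t}{I-t}+\frac{\overline d^{\,2}}I\Big).$$
*For fixed $\varepsilon,\mu,\overline d$ and $I\to\infty$, some sequence of $(\varepsilon,t)$-private mechanisms makes the worst case of this gap vanish if and only if $t/I\to0$.*

Corollary 1 is immediate from (8) and (9). Corollary 2 is proved in Appendix E. The gap in part (b) is the total over the community, not the gap per prosumer.

## IV. Case Studies

The numbers in this section are evaluations of (6), (7) and (C.1), not simulations.

Consider $I=10^4$ prosumers with equal costs, so that $w_i=w$, and take $R=1$. The masks cancel, so $B$ can be made as large as we like, and we report the limit $B\to\infty$. Losses are in units of $\Delta^2/(\varepsilon^2w)$.

- The algorithm of [1] has loss $I-1$.
- Without transfers ($\ell=k=I$), the loss is exactly $(I-1)/(I-t)$.
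- With transfers ($\ell=0$, $k=2t<I$), the loss is at most $8(4t+1)/(I-2t)$.

**Table II.** Loss against coalition size.

| $t$ | 1 | 10 | 100 | 1000 | 5000 | 9999 |
|---|---|---|---|---|---|---|
| Algorithm of [1] | 9999 | 9999 | 9999 | 9999 | 9999 | 9999 |
| Without transfers | 1.00 | 1.00 | 1.01 | 1.11 | 2.00 | 9999 |
| With transfers, at most | 0.0041 | 0.033 | 0.33 | 4.01 | n/a | n/a |

Transfers matter when $t$ is a small fraction of $I$. Without them, the loss stays above a constant however large the market is. At $t=I-1$, Theorem 3 shows that the linear growth in [1] is unavoidable.

With unequal costs, the optimum depends on more than $t/I$. At one extreme, $\Lambda_{I-1}=\sum_i1/w_i$. If $w_1,\dots,w_t$ grow while the other weights stay fixed, then $\Lambda_t\to1/T_t$, with no factor of $t$. Keepers serve this case: a prosumer with very cheap production absorbs its own noise at little cost.

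## V. Conclusion

We have given a private trading mechanism that clears exactly and is unbiased. Under A1, its loss is optimal up to universal constants for every cost vector, coalition size and privacy level. The gain in $I$ over [1] relies on private channels and on a bound $t<I-1$. Theorem 3 shows that no such gain is possible when all other prosumers collude.

The universal constants are far apart, and we have not optimized them. The exact constant, actively deviating prosumers, private cost coefficients and network constraints remain open.

## Appendix A. Proof of Proposition 1

Let $F$ be block diagonal with blocks $f_1,\dots,f_I$, and let $\tilde{\mathcal W}$ be $\omega$ times the graph Laplacian. The iteration matrix of (5) is $Q=\mathbf I-Z_\alpha$, where $Z_\alpha=\tilde{\mathcal W}\otimes\mathbf I+\alpha FF^\top$.

A null vector of $Z_1$ has the form $\mathbf 1\otimes u$ with $f_i^\top u=0$ for all $i$. Then $u$ is the equilibrium for zero demands, so $u=0$. Hence the least eigenvalue $\xi$ of $Z_1$ is positive.

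For $\alpha\le1$ we have $Z_\alpha\succeq\alpha Z_1$. Also $\|\tilde{\mathcal W}\|<2$. So for small $\alpha$ the spectral radius satisfies $\mathrm{spr}(Q)\le1-\alpha\xi$. The equilibrium for the perturbed demands is a fixed point of (5), and is therefore the limit.

If $x$ is replaced by $x+\zeta$ in (3), the trade errors are $\zeta_j-w_j\sum_l\zeta_l/W$. Expanding (4) gives

$$2L=\sum_j\frac{\zeta_j^2}{w_j}-\frac{(\sum_j\zeta_j)^2}{W}. \tag{A.1}$$

Here the $\zeta_j=\theta_j\gamma_j/A_j$ are independent and centred, which gives the equality in (6). The inequality follows from $1/w_i-1/W\ge(1-w_i/W)/w_1$. ∎

The bound in Theorem 2 of [1] is a constant times $\alpha^2/(1-\mathrm{spr}(Q)^2)\le\alpha/\xi$. Its step size condition admits all small $\alpha$, so the bound contradicts (6). The derivation in [1] omits the cross term between the current error and $\gamma$. That term is not zero, because the same $\gamma$ enters every iteration.

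## Appendix B. Proof of Theorem 1

**Lemma 1.** *Let $G$ have $m$ independent coordinates.*

*(a) Suppose they are $\mathrm{Gamma}(1/m)$, and let $f\ge0$. Then $G'=(1+f/\|G\|_1)G$ satisfies $\mathrm{Law}(G')\le e^f\,\mathrm{Law}(G)$.*

*(b) Suppose they are $\mathrm{NB}(1/m,\rho)$. Obtain $G'$ by adding 1 to a single coordinate $j$, chosen with probability $(G_j+1/m)/(\|G\|_1+1)$. Then $\mathrm{Law}(G')\le\rho^{-1}\mathrm{Law}(G)$.*

*Proof.* (a) The sum $\|G\|_1$ is standard exponential and independent of $G/\|G\|_1$. The map keeps the direction and adds $f$ to the sum.

(b) Let $y\ne0$. Lowering a coordinate $y_j\ge1$ by one multiplies the probability of $y$ by $y_j/(\rho(y_j-1+1/m))$. The step back to $y$ has probability $(y_j-1+1/m)/\|y\|_1$. Summing over $j$ gives $\mathbb P[G'=y]=\mathbb P[G=y]/\rho$. Finally, $G'$ is never zero. ∎

Fix $C$, $i\notin C$, $d$ and $d'$ as in Definition 1, and let $\delta=x_i-x_i'$. We treat $0\le\delta\le\Delta$. For $\delta<0$, use the shares $G^-$ in place of $G^+$ and reverse the mask shifts.

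*Step 1: choosing honest prosumers.* Suppose $C$ contains $g$ receivers. Then at least $k-(t-g)=m+g$ of the prosumers $1,\dots,k$ lie outside $C$.

If $g\le n$, let $H$ be any $m$ of them. If $g>n$, at least $m+g-n>m$ of them are keepers, and we let $H$ consist of $m$ such keepers. In both cases, each share of a member of $H$ generates at most $n$ counts addressed to $C$. If $\chi=0$, it generates none.

*Step 2: conditioning.* Single out three groups of variables:

- the shares $G=(G^+_{jr})_{j\in H,\,0\le r<R}$;
- the counts generated from $G$;
- the masks $M_{ij}$ for $j\in H\setminus\{i\}$.

All other random variables are independent of these, and their law does not depend on the demands. Condition on them.

Let $N$ list the counts generated from $G$ that are addressed to $C$. The view is now a function of $(N,\tilde x)$, and the function is the same for $d$ and $d'$. Counts addressed to honest receivers do not enter, because $\tilde x$ contains no transfers. Given $G$, the vectors $N$ and $\tilde x$ are independent. Let $\phi_d(u)$ be the conditional probability that the view lies in $E$ when $G=u$.

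*Step 3: raising the shares.* Let $u'\ge u$ coordinatewise, put $\delta_j=\sum_rs_r(u'_{jr}-u_{jr})\ge0$, and suppose that $\sum_{j\in H}\delta_j=\delta$. We claim that

$$\phi_d(u)\le\exp\big(\Delta/B+\chi\|u'-u\|_1\big)\,\phi_{d'}(u'). \tag{B.1}$$

Replace $(d,u)$ by $(d',u')$, and replace $M_{ij}$ by $M_{ij}+\delta_j$ for $j\in H\setminus\{i\}$. For each such $j$, the rise $\delta_j$ in $\gamma_j$ cancels the fall in $M_{ji}$. For $i$, the fall $\delta$ in $x_i$ cancels the total rise $\sum_{j\in H}\delta_j$ in its noise and masks. So $\tilde x$ is unchanged. The joint density of the masks changes by a factor of at most $e^{\Delta/B}$.

For Poisson means $v\le v'$ and every $y$, we have

$$\frac{e^{-v}v^y}{y!}\le e^{v'-v}\,\frac{e^{-v'}(v')^y}{y!}.$$

By Step 1, each share $u_{jr}$ contributes at most $n$ counts to $N$, each with mean $u_{jr}/n$. Hence the probability of any value of $N$ under $u$ is at most $e^{\chi\|u'-u\|_1}$ times its probability under $u'$. This proves (B.1).

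*Step 4: averaging.* In case (a), apply Lemma 1(a) with $f=\delta/s$. It gives $G'\ge G$ satisfying the hypothesis of Step 3, with $\|G'-G\|_1=f$. Therefore

$$\mathbb E\phi_d(G)\le e^{\Delta/B+\chi f}\,\mathbb E\phi_{d'}(G')\le e^{\Delta/B+(1+\chi)f}\,\mathbb E\phi_{d'}(G)\le e^\varepsilon\,\mathbb E\phi_{d'}(G).$$

In case (b), write $\delta=(r+f)s$ with $r\in\{0,\dots,R-1\}$ and $f\in[0,1]$. Apply Lemma 1(a) to the shares of index 0. If $r\ge1$, independently apply Lemma 1(b) to the shares of index $r$. Then $\|G'-G\|_1\le2$ and $\mathrm{Law}(G')\le(e/\rho)\,\mathrm{Law}(G)$. The same chain of inequalities gives the exponent $\Delta/B+2\chi+1+\ln(1/\rho)\le\varepsilon$.

Integrating over the conditioned variables proves privacy in both cases.

If $t=I-1$, then $\ell=k=I$ and $m=1$. We may take $H=\{i\}$, so no mask is shifted. ∎

## Appendix C. Proof of Theorem 2

*Step 1: proof of (7).* Masks and transfers cancel in the sum, so $\sum_jq_j=0$ and $\lambda-\lambda^*=\sum_j\gamma_j/W$. For $j\le k$, the $\gamma_j$ are independent and centred with variance $\sigma^2/m$. This gives the price error.

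Put $\zeta_j=\gamma_j+\sum_l(z_{lj}-z_{jl})$. Then $q_j-q_j^*=\zeta_j-w_j\sum_l\zeta_l/W$. All $\zeta_j$ are centred, so $\mathbb Eb=b^*$. Identity (A.1) applies and gives

$$2\,\mathbb EL=\sum_j\frac{\mathbb E\zeta_j^2}{w_j}-\frac{k\sigma^2}{mW}. \tag{C.1}$$

For a dealer $j$ and a receiver $l$, write $z_{jl}=w_l\gamma_j/T_k+\eta_{jl}$. Given the shares, the $\eta_{jl}$ are independent and centred. The mean of each share is at most its variance, so

$$\mathbb E\eta_{jl}^2=\frac{nw_l^2}{T_k^2}\sum_rs_r^2\,\mathbb E(G^+_{jr}+G^-_{jr})\le\frac{nw_l^2}{T_k^2}\cdot\frac{\sigma^2}m .$$

We bound the terms $\mathbb E\zeta_j^2/w_j$ in units of $\sigma^2/m$.

- A keeper contributes $1/w_j$.
- A dealer has $\zeta_j=-\sum_l\eta_{jl}$. Since $w_l\le w_j$ for every receiver $l$, it contributes at most $n/T_k$.
- A receiver $l$ collects $n$ independent transfers. It contributes at most $n(n+1)w_l/T_k^2$.

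Summing these contributions proves (7).

*Step 2: choosing the noise.* For $\varepsilon\le7$, take $R=1$ and $s=B=3\Delta/\varepsilon$. Theorem 1(a) applies. Since $(e^y-1)/y\le4$ for $0<y\le7/3$, we get $\sigma^2=18\Delta^2/\varepsilon^2\le32\Delta^2V(\varepsilon)$.

For $\varepsilon>7$, take $B=\Delta$, $\rho=e^{4-\varepsilon}$, $R=\lceil\rho^{-1/3}\rceil$ and $s=\Delta/R$. Theorem 1(b) applies. Since $\sum_{r<R}r^2\le(R-1)R^2/3$ and $\rho<e^{-3}$,

$$\sigma^2\le2\Delta^2\Big[\frac1{R^2}+\frac{(R-1)\rho}{3(1-\rho)^2}\Big]\le2.74\,\Delta^2\rho^{2/3}\le40\Delta^2V(\varepsilon).$$

*Step 3: choosing the roles.* We use Newton's inequalities [18] in the weak form $e_\nu^2\ge e_{\nu-1}e_{\nu+1}$, valid for any positive weights. Put

$$\tau=\frac1{\Lambda_t},\qquad \pi_j=\frac{w_j}{w_j+\tau},\qquad h=\sum_{j>t}\pi_j .$$

The first claim of the next lemma is a case of Darroch's rule for modes [19]. We include a proof.

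**Lemma 2.** *We have $\sum_j\pi_j\ge t$ and $h\ge1/2$.*

*Proof.* Let $S$ contain each $j$ independently with probability $\pi_j$. Then $P_\nu=\mathbb P[|S|=\nu]$ is proportional to $e_\nu\tau^{-\nu}$, so $P_t=P_{t+1}>0$.

Fix $j$ and let $Q_\nu=\mathbb P[|S\setminus\{j\}|=\nu]$. From $P_\nu=\pi_jQ_{\nu-1}+(1-\pi_j)Q_\nu$ we obtain

$$\pi_j(Q_t-Q_{t-1})=(1-\pi_j)(Q_t-Q_{t+1}).$$

The two sides cannot be negative, because $Q_t^2\ge Q_{t-1}Q_{t+1}$. Hence $Q_t\ge Q_{t-1}$, and so $Q_t\ge P_t$. It follows that

$$\mathbb P\big[j\notin S\ \big|\ |S|=t\big]=(1-\pi_j)Q_t/P_t\ge1-\pi_j.$$

Summing over $j$ gives $I-t\ge I-\sum_j\pi_j$, which is the first claim.

Every set of $t+1$ indices has an element larger than $t$. Thus $e_{t+1}\le e_tT_t$, that is, $T_t\ge\tau$. Therefore $h\ge T_t/(T_t+\tau)\ge1/2$. ∎

**Lemma 3.** *Let $m=\lceil h/2\rceil$ and $k=t+m$, and let $\ell$ be the number of $j\le k$ with $\pi_j\ge1/8$. This choice is admissible, and*

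$$\frac1m\Big[\sum_{j\le\ell}\frac1{w_j}+\frac{n^2}{T_k}\Big]\le24\Lambda_t .$$

*Proof.* Since $1/2\le h<I-t$, we have $t<k\le I$ and $h/2\le m\le2h$. Define

$$Y_1=\sum_{j\le\ell}(1-\pi_j),\qquad Y_2=\sum_{\ell<j\le k}(1-\pi_j).$$

Lemma 2 gives $\sum_{j\le t}(1-\pi_j)\le h$, so $Y_1+Y_2\le h+m\le3m$.

The $\pi_j$ are nonincreasing, and $\tau/w_j=(1-\pi_j)/\pi_j$. Hence

$$\frac\tau m\sum_{j\le\ell}\frac1{w_j}\le\frac{8Y_1}m\le\frac{24Y_1}{h+m}.$$

This settles the case $n=0$.

If $n\ge1$, then $\pi_k<1/8\le h/4$. Therefore

$$\frac{T_k}\tau\ge\sum_{j>k}\pi_j\ge h-(m-1)-\pi_k\ge\frac h4 .$$

In particular $k<I$, so the choice is admissible. We also have $n\le8Y_2/7$. Finally, $(h+m)^2/(hm)\le9/2$ because $m/h\in[1/2,2]$. These bounds give

$$\frac{\tau n^2}{mT_k}\le\frac{256}{49}\cdot\frac{Y_2^2}{hm}\le\frac{256}{49}\cdot\frac92\cdot\frac{Y_2}{h+m}\le\frac{24Y_2}{h+m}.$$

Adding the two estimates proves the lemma. ∎

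Since $n(2n+1)\le3n^2$, (7) and Lemma 3 give $\mathbb EL\le36\sigma^2\Lambda_t$. Step 2 then yields (8). ∎

## Appendix D. Proof of Theorem 3

We first bound the risk of a scalar private estimate. Its order in $\varepsilon$ is that of the staircase mechanism [15], but we need a Bayesian version that covers all estimators. Let

$$K=\big\lfloor(1-e^{-\varepsilon/3})^{-1}\big\rfloor,\qquad D=K\mu\le(1+3/\varepsilon)\mu .$$

**Lemma 4.** *Let $X$ be uniform on $[0,D]$. Suppose the conditional laws of a real random variable $Y$, given two values of $X$ at distance at most $\mu$, are within a factor $e^\varepsilon$ of each other. Then*

$$\mathbb E(Y-X)^2\ge r_0:=\frac{\mu^2V(\varepsilon)}{12e^2}.$$

*Proof.* Any two of the conditional laws are within a factor $e^{K\varepsilon}$. So, for almost every value of $Y$, the posterior of $X$ has a density $p$ on $[0,D]$ with $ue^{-K\varepsilon}\le p\le u$ almost everywhere, where $u=\operatorname{ess\,sup}p$.

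The upper bound on $p$ forces a second moment of at least $1/(12u^2)$ about any point. The lower bound forces at least $ue^{-K\varepsilon}D^3/12$. Taking the geometric mean with weights $1/3$ and $2/3$ gives

$$\mathbb E(Y-X)^2\ge\frac{\mu^2}{12}\big(Ke^{-K\varepsilon/3}\big)^2 .$$

Put $y=1-e^{-\varepsilon/3}$, so that $y\in(1/(K+1),1/K]$. The function $Ky(1-y)^{K-1}$ is increasing on $[0,1/K]$. Hence

$$Ke^{-K\varepsilon/3}(e^{\varepsilon/3}-1)=Ky(1-y)^{K-1}\ge\Big(\frac K{K+1}\Big)^K\ge\frac1e .$$

This proves the lemma. ∎

Draw $d$ uniformly from $[0,D]^I$, and let $\xi=q-q^*$. Then $\sum_j\xi_j=0$.

*Step 1: one coalition.* Let $v$ be supported on a set $S$ with $|S|\le t$, and pick $i\notin S$. Fix all demands other than $d_i$.

The quantity $v^\top q$ depends only on the trades of $S$, so it is $\varepsilon$-private with respect to $d_i$. By (3), $v^\top q^*$ is affine in $d_i$ with slope $-\theta_iv^\top w/W$. Rescaling, applying Lemma 4 and averaging over the other demands gives

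$$\mathbb E(v^\top\xi)^2\ge\underline\theta^2r_0\Big(\frac{v^\top w}W\Big)^2. \tag{D.1}$$

The inequality is trivial when the slope is zero.

*Step 2: a random coalition.* Let $\tau=1/\Lambda_t$. Independently of everything else, let $S$ contain each $j$ independently with probability $\hat\pi_j=w_j/(w_j+2\tau)$. Set $v_j=1/\hat\pi_j$ for $j\in S$ and $v_j=0$ otherwise.

Each $v_j$ has mean 1 and variance $2\tau/w_j$. Since the market clears exactly,

$$\mathbb E_S(v^\top\xi)^2=\Big(\sum_j\xi_j\Big)^2+2\tau\sum_j\frac{\xi_j^2}{w_j}=4\tau L .$$

We apply (D.1) when $|S|\le t$ and discard the other sets. This gives

$$4\tau\,\mathbb EL\ge\underline\theta^2r_0\;\mathbb E_S\Big[\mathbf 1_{|S|\le t}\Big(\frac{v^\top w}W\Big)^2\Big]. \tag{D.2}$$

*Step 3: the last expectation is at least $1/6$.* Let $P_\nu=\mathbb P[|S|=\nu]$, which is proportional to $e_\nu(2\tau)^{-\nu}$. Write $P_{<t}$, $P_{\le t}$ and $P_{>t}$ for the corresponding partial sums. Define

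$$g=\mathbb E_S\big[\mathbf 1_{|S|\le t}\,v^\top w/W\big].$$

Counting each set of size $\nu+1$ once for each of its elements gives

$$\sum_{|S|=\nu}w(\mathcal I\setminus S)\prod_{j\in S}w_j=(\nu+1)e_{\nu+1}. \tag{D.3}$$

Two consequences are

$$(\nu+1)e_{\nu+1}\le We_\nu,\qquad \mathbb E_S\big[\mathbf 1_{|S|=\nu}\,w(\mathcal I\setminus S)\big]=2\tau(\nu+1)P_{\nu+1}.$$

Now $v^\top w=W-w(\mathcal I\setminus S)+2\tau|S|$, so the sum over $\nu=0,\dots,t$ telescopes. Using $P_{t+1}=P_t/2$, we obtain

$$g=P_{\le t}-\frac{2\tau(t+1)}WP_{t+1}=P_{<t}+(1-\psi)P_t,\qquad \psi:=\frac{(t+1)\tau}W\le1 .$$

We compare $g$ with three probabilities.

- Since $\psi\le1$, we have $g\ge P_{<t}$.
- Since $t\ge1$, we have $P_{t-1}=2\tau(e_{t-1}/e_t)P_t\ge(2\tau t/W)P_t\ge\psi P_t$. Hence $g\ge P_t$.
- By Newton's inequalities, $e_{\nu+1}/e_\nu\le\tau$ for $t\le\nu<I$. So $P_{\nu+1}\le P_\nu/2$ in that range, and $P_{>t}\le P_t\le g$.

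It follows that $3g\ge1$ and $P_{\le t}\le2g$. By the Cauchy–Schwarz inequality, the last expectation in (D.2) is at least $g^2/P_{\le t}\ge g/2\ge1/6$.

Therefore

$$\mathbb EL\ge\frac{\underline\theta^2r_0}{24\tau}=\frac{\underline\theta^2\mu^2V(\varepsilon)\Lambda_t}{288e^2}.$$

This is an average over $d\in[0,D]^I$, and $288e^2<2200$. So (9) holds at some such $d$. ∎

## Appendix E. Proof of Corollary 2

We have $2\underline c\le1/w_i\le2\overline c+1/a$. Thus the $w_i$ and $\theta_i$ are bounded above and below by positive constants. By (D.3),

$$\frac{t+1}{(I-t)w_1}\le\Lambda_t\le\frac{t+1}{(I-t)w_I}.$$

*(a)* The claim for $L$ follows from Theorems 2 and 3. For the bids, $q-q^*$ sums to zero, so

$$\|b-b^*\|^2=\|q-q^*\|^2+Ia^2(\lambda-\lambda^*)^2 .$$

The first term lies between $2w_IL$ and $2w_1L$, which gives the lower bound. For Algorithm 1, $k/m\le t+1$. By (7), the second term then has mean at most $a^2(t+1)\sigma^2/(Iw_I^2)$, which gives the upper bound.

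*(b)* The optimum satisfies $2c_i(d_i-q_i^o)=\lambda^o$ for some $\lambda^o$. Hence every balanced $q$ satisfies

$$J(q)-J(q^o)=\sum_ic_i(q_i-q_i^o)^2 .$$

Let $u=q^o-q^*$. Subtracting the optimality condition from (2) gives $2c_iu_i=\lambda^*-\lambda^o+\kappa q_i^*$. Multiply by $u_i$, sum over $i$, and use $\sum_iu_i=0$. The Cauchy–Schwarz inequality then gives

$$\sum_ic_iu_i^2\le\kappa^2\sum_i\frac{(q_i^*)^2}{4c_i}=O(\overline d^{\,2}/I),$$

because $|q_i^*|=O(\overline d)$ and $\kappa=O(1/I)$.

Algorithm 1 is unbiased, and $c_i=\theta_i/(2w_i)$. Therefore

$$\mathbb EJ(q)-J(q^*)=\sum_ic_i\,\mathbb E(q_i-q_i^*)^2\le\mathbb EL .$$

Together with the previous estimate, this proves the upper bound and the "if" statement.

For any mechanism, the inequality $(y-u)^2\ge y^2/2-u^2$ gives

$$J(q)-J(q^o)\ge\frac{\underline\theta}2L-\sum_ic_iu_i^2 .$$

By Theorem 3, the worst-case expected gap can vanish only if $t/(I-t)\to0$. ∎
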